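# The Limit of Repeated Symplectic Gradient Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Symplectic gradient adjustment (SGA) counteracts the rotation in a differentiable game. Its output is again a game, so it can be adjusted again. We determine where the repetition leads. The key result is that, in the limit of small steps, repeated SGA is solved by Newton's law of motion and turns the game into a *potential game*. The potential is the distance to equilibrium when each step of a path is weighted by the norm of the simultaneous gradient. Convergence is exponential near every nondegenerate stable fixed point, and near generic fixed points of index $+1$. Further away the solution can split into branches, but in every Lipschitz strongly monotone game the branch of least action converges almost everywhere. Gradient descent solves the limiting game at a rate set by the condition number of the game Hessian, whereas a single adjustment can pay its square. For finite steps, we give a dimension-free step size below which the rotation of every quadratic game tends to zero.

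## 1. Introduction

Models trained on several interacting losses follow a vector field $\xi$ that is usually not a gradient. Balduzzi et al. (2018) measure the failure by the antisymmetric part $A$ of its Jacobian. They propose replacing $\xi$ with $\xi+\lambda A^\top\xi$, the symplectic gradient adjustment.

The adjusted field still rotates. In a Hamiltonian game it has exactly the same antisymmetric part as before. This paper asks what happens when the adjustment is applied to its own output, over and over.

**Background and problem description.** Every smooth vector field is the simultaneous gradient of a game with one player per coordinate: take $\ell_i=\int\xi_i\,dw_i$. SGA is therefore a map from games to games, and it fixes the potential games. Its iterates raise three questions. Does the rotation disappear? If so, which function do the players end up minimizing? And which fixed points of the original game become its minima?

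**Outline and summary of main contributions.** Section 2 treats finite steps. Theorem 3 shows that the rotation of every quadratic game with Hessian $H$ tends to zero when $\lambda\le 1/(12\|H\|)$. Theorem 4 removes the rotation of a nonlinear game, to any given order, at a nondegenerate stable fixed point.

Section 3 passes to infinitesimal steps. The resulting flow conserves the Hamiltonian $\mathcal H=\frac12\|\xi\|^2$ at every point, *in every game*. The conservation law reduces the flow to Newton's equation $\ddot w=\nabla\mathcal H(w)$. Lemma 6 determines exactly which nondegenerate fixed points $w^*$ become minima. Theorem 7 and corollary 8 prove convergence around them to the gradient of
$$\phi(w)=\inf_{\gamma:\,w^*\to w}\int\|\xi(\gamma)\|\,\|\dot\gamma\|\,ds .$$

Section 4 is global. Shocks can form, but theorem 9 proves convergence past them. Theorem 10 bounds the rate of gradient descent on $\phi$, and theorem 11 controls every branch in strongly monotone games.

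**Caveat.** The results are structural. Nested adjustments are expensive, and we claim no saving in oracle calls. For nonlinear games, convergence on an open set is proved for the flow; example 2 shows what goes wrong with a fixed step. Least action is a rule for selecting a branch, and we do not claim that it gives a weak solution.

**Related work.** Letcher et al. (2019) prove local convergence of descent after a single adjustment. Willi et al. (2022) iterate a different adjustment, LOLA, and find that it can diverge in quadratic games. Iterating consensus optimization (Mescheder et al., 2017) only adds gradients, so it never changes $A$. Games can be made potential by orthogonal projection (Candogan et al., 2011; Zhang et al., 2026). Under a rotation-invariant measure, however, projection sends example 1 to the zero game.

At a fixed point, our flow is a matrix equation of a known type (Helmke & Moore, 1994; Schmidt et al., 2013), and lemma 6 is a standard Riccati calculation. The flow itself is the inviscid case of the rotational Burgers equation of Larios (2025), who studies well-posedness and singularities. To our knowledge, its long-time limit and its link with games are new. Long-time results for Hamilton–Jacobi equations (Fathi, 1998) start from fields that are already gradients.

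The function $\phi$ is an Agmon distance (Agmon, 1982). Obtaining its smoothness from an unstable manifold follows Helffer & Sjöstrand (1984), and the geometry behind corollary 8 is that of the inclination lemma (Palis, 1969). Boulmezaoud et al. (2018) study $\ddot w=\nabla\mathcal H$ when $\xi$ is a gradient. They too use convexity of $\mathcal H$ to compare pairs of trajectories.

**Notation.** A game is identified with its simultaneous gradient $\xi:\mathbb R^d\to\mathbb R^d$, assumed $C^\infty$. Its Hessian $H=(\partial_j\xi_i)$ has symmetric part $S$ and antisymmetric part $A$. Note that $\nabla\mathcal H=H^\top\xi$. A *fixed point* is a zero of $\xi$. It is *stable* if $S\succeq0$ nearby, and *nondegenerate* if $H$ is invertible there. Norms are Euclidean or operator norms, except for the Frobenius norm $\|\cdot\|_F$. Longer proofs are in the appendix.

## 2. Adjusting the adjustment

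**Definition 1.** *Starting from $\xi_0=\xi$, **repeated SGA** with step $\lambda>0$ and the **adjustment flow** are, respectively,*
$$\xi_{k+1}=\xi_k+\lambda A_k^\top\xi_k\qquad\text{and}\qquad\partial_t\xi_t=2A_t^\top\xi_t .$$
*Here $H_k,S_k,A_k$ are computed from $\xi_k$, and likewise for $t$.*

The iteration is Euler's method for the flow with time step $\lambda/2$. Both change the game while the parameters $w$ stay put.

### 2.1. Warmup: from a cycle to a bowl

**Example 1** (a zero-sum game becomes cooperative). Let $\ell_1=xy=-\ell_2$, so that $\xi=(y,-x)$. Substituting $\xi_t=a\cdot(x,y)+b\cdot(y,-x)$ into the flow gives $\dot a=2b^2$ and $\dot b=-2ab$. Hence
$$\xi_t=\tanh(2t)\,(x,y)+\frac{1}{\cosh(2t)}\,(y,-x).$$
Each vector keeps its length and turns through a right angle. In the limit, both players minimize $\frac12(x^2+y^2)$.

### 2.2. What one step does

**Lemma 1.** *The game $\xi^+=\xi+\lambda A^\top\xi$ has the same fixed points as $\xi$, and*
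$$A^+=A-\tfrac\lambda2\big((\xi\cdot\nabla)A+H^\top A+AH\big).\tag{1}$$
*At a fixed point, and everywhere in a quadratic game, $H^+=(I+\lambda A^\top)H$.*

*Proof.* The matrix $I+\lambda A^\top$ is invertible. The Jacobian of $A^\top\xi$ has entries $\sum_l\xi_l\,\partial_jA_{li}+(A^\top H)_{ij}$, which gives the last claim. For (1), take the antisymmetric part and use $\partial_lA_{ij}+\partial_iA_{jl}+\partial_jA_{li}=0$. □

### 2.3. Quadratic games

A finite adjustment lengthens $\xi$, so the iterates might be expected to blow up. The next lemma prevents this.

**Lemma 2** (invariant balls). *Let $H^+=(I+\lambda A^\top)H$, and let $a,r>0$ satisfy $3\lambda(a+r)^2\le2a$. If $\|H-aI\|\le r$, then $\|H^+-aI\|\le r$.*

For example, take $a=1/\eta$. If descent with learning rate $\eta$ is a contraction, then adjustments with $\lambda\le\eta/6$ never worsen the contraction factor.

**Theorem 3.** *Consider a quadratic game with $\|H\|\le L$, and let $0<\lambda\le\frac1{12L}$.*

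*(i) For all $k$, $\|H_k\|\le2L$. Moreover $\sum_k\|A_k\|_F^2\le3dL/\lambda$, so $A_k\to0$.*

*(ii) Suppose $S\succeq0$ and $H$ has smallest singular value $\sigma>0$. Then*
$$\|A_k\|\le e^{2-\lambda\sigma k}\|A\|,$$
*and $H_k$ converges geometrically to a symmetric matrix $H_\infty$ with $\sigma I\preceq H_\infty\preceq2LI$. As $\lambda\to0$, $H_\infty\to(H^\top H)^{1/2}$.*

### 2.4. Stable fixed points

**Theorem 4.** *Let $w^*$ be a nondegenerate fixed point with $S(w^*)\succeq0$ and $\|H(w^*)\|\le L$. Let $m\ge1$ and $0<\lambda\le\frac1{12mL}$. Then the degree-$m$ Taylor polynomials of $\xi_k$ at $w^*$ converge geometrically to the gradient of a polynomial with a nondegenerate minimum at $w^*$.*

The step must shrink like $1/m$.

**Example 2** (a fixed step cannot handle all orders). Let $\xi=(x+y^m,y)$ with $m\ge2$. By (1), each step multiplies the leading Taylor term of $A_k$ by $1-\lambda(m+1)/2$. That term diverges if $\lambda>4/(m+1)$.

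To handle all orders at once, we turn to the flow.

## 3. The mechanics of the adjustment flow

From now on, assume $\|\xi(w)\|\le C(1+\|w\|)$ for some $C$.

### 3.1. Newton's law

Consider a particle with potential energy $-\mathcal H$:
$$\dot w=p,\qquad\dot p=\nabla\mathcal H(w).\tag{2}$$
Write $\Phi_t$ for the time-$t$ map. A *trajectory* will mean a solution with zero energy, so that $\|p\|=\|\xi(w)\|$. By the growth assumption, trajectories exist for all time. The *action* of a trajectory is $\int\|\xi\|^2\,dt$. The *characteristic* from $z$ is the trajectory
$$\big(X_t(z),P_t(z)\big)=\Phi_t\big(z,\xi(z)\big),\qquad t\ge0.$$

**Theorem 5.** *The adjustment flow has a smooth solution on $[0,T)\times\mathbb R^d$ iff $X_t$ is a diffeomorphism for all $t<T$. The solution is then $\xi_t=P_t\circ X_t^{-1}$, and it obeys two conservation laws:*
$$\|\xi_t(w)\|=\|\xi(w)\|,\qquad DX_t^\top\,A_t(X_t)\,DX_t=A.\tag{3}$$
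*The same formula gives a local solution satisfying (3) wherever $X_t$ is locally invertible.*

*Proof.* For any solution, $\partial_t\|\xi_t\|^2=4\xi_t^\top A_t^\top\xi_t=0$. Hence $H_t^\top\xi_t=\nabla\mathcal H$ for all $t$. Since $2A_t^\top=H_t^\top-H_t$, the flow reads
$$\partial_t\xi_t+H_t\xi_t=\nabla\mathcal H.\tag{4}$$
Solutions of $\dot w=\xi_t(w)$ therefore satisfy (2). So $X_t$ is the flow map of a field with linear growth, and is a diffeomorphism.

Conversely, $\xi_t=P_t\circ X_t^{-1}$ solves (4) by the chain rule. Conservation of energy gives $\|\xi_t\|=\|\xi\|$, which turns (4) back into the flow.

Finally, $U=DX_t$ satisfies $\ddot U=\nabla^2\mathcal H\,U$ and $\dot U=H_tU$. Thus $2U^\top A_tU=U^\top\dot U-\dot U^\top U$ is constant. □

The second law is Kelvin's circulation theorem. It shows that the flow transports rotation and never destroys it. Rotation is diluted where characteristics spread apart.

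### 3.2. Which fixed points become minima

**Definition 2.** *A nondegenerate fixed point with Hessian $H$ is **adjustable** if $R+H$ is invertible, where $R=(H^\top H)^{1/2}$.*

**Lemma 6.** *At a nondegenerate fixed point, $DX_t$ is invertible for all $t$. The Hessian $H_t$ there converges to a symmetric positive definite matrix iff the point is adjustable, and the limit is then $R$. The point is adjustable whenever $S\succeq0$, for almost every $H$ with $\det H>0$, and never when $\det H<0$.*

Generically, then, only the sign of the determinant matters. For instance, the unstable fixed point in example 6 of Balduzzi et al. (2018) is adjustable.

### 3.3. The limiting potential

**Definition 3.** *The **length** of a path is $\int\|\xi(\gamma)\|\,\|\dot\gamma\|\,ds$. The distance $\rho(w,w')$ is the infimal length of a path from $w$ to $w'$. The **potential** of a fixed point $w^*$ is $\phi=\rho(w^*,\cdot)$.*

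The length of a trajectory equals its action.

**Theorem 7.** *Let $B$ be $\mathbb R^d$ or an open ball centered at a fixed point $w^*$. Suppose that $S\succeq0$, $\|A\|\le\alpha$ and $\nabla^2\mathcal H\succeq\sigma^2I$ on $B$, with $\sigma>0$. Then the characteristics, followed while they remain in $B$, define a smooth solution of the flow on $[0,\infty)\times B$. It satisfies*
$$\|A_t\|\le\frac{\alpha}{\cosh^2(\sigma t)}\qquad\text{and}\qquad\|\xi_t-\nabla\psi\|\le\frac{4\alpha}{\sigma}\,e^{-2\sigma t}\,\|\xi\|,$$
*where $\psi(w)$ is the infimal length of a path in $B$ from $w^*$ to $w$. The function $\psi$ is smooth and $\sigma$-strongly convex.*

The constants do not depend on the dimension or the number of players. Example 1 shows that the exponent is sharp. Near an adjustable fixed point, no further hypothesis is needed.

**Corollary 8.** *Let $w^*$ be adjustable. On some ball around $w^*$, the potential $\phi$ is smooth and strongly convex, and the flow has a smooth solution for all $t\ge0$ that converges to $\nabla\phi$ uniformly and exponentially fast. Also, for each $m$, the conclusion of theorem 4 holds at $w^*$ for all sufficiently small $\lambda$.*

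## 4. Global behavior

### 4.1. Shocks

Characteristics can cross, even when $S$ is uniformly positive definite.

**Example 3** (a strongly monotone game with a shock). Let
$$\ell_1=\tfrac12x^2+\tfrac18(\cos4y-1)\log(1+x^2),\qquad\ell_2=\tfrac12y^2 .$$
Then $H_{11}\ge\frac12$, $|H_{12}|\le\frac12$, $H_{21}=0$ and $H_{22}=1$, so $S\succeq\frac14I$. The characteristic from $(1,0)$ has position $(e^t,0)$. Along it $DX_t$ is diagonal, and its second diagonal entry solves
$$\ddot u=\Big(1-\frac{4e^{2t}}{1+e^{2t}}\Big)u .$$
The coefficient is at most $-1$. By Sturm comparison, $u$ vanishes at some $t\le\pi$. By theorem 5, no smooth solution on $\mathbb R^2$ survives beyond that time.

### 4.2. General games

After a shock, several characteristics may arrive at $w$ at time $t$. Call their velocities the *branches* at $w$.

The growth assumption gives $1+\|X_s(z)\|\ge e^{-Cs}(1+\|z\|)$. So $X_t$ is properly homotopic to the identity, and $X_t^{-1}(w)$ is nonempty and compact. We may therefore let $\hat\xi_t(w)$ be the velocity of an arriving characteristic with **least action**, breaking ties arbitrarily. Before the first shock, $\hat\xi_t=\xi_t$.

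The *cell* of $w^*$ is the set of points strictly closer, in the distance $\rho$, to $w^*$ than to any other fixed point.

**Theorem 9.** *Suppose the game has finitely many fixed points and $\liminf_{\|w\|\to\infty}\|\xi(w)\|>0$. If $w^*$ is adjustable, then*
$$\lim_{t\to\infty}\hat\xi_t(w)=\nabla\phi(w)\quad\text{for almost every }w\text{ in the cell of }w^*.$$
*In particular, if $w^*$ is the only fixed point, this holds almost everywhere in $\mathbb R^d$.*

No convexity or monotonicity is assumed. Without a fixed point, however, the rotation can persist.

**Example 4** (rotation that SGA cannot see). The three-player game $\xi(x,y,z)=(\sin z,\cos z,0)$ has $H\xi=H^\top\xi=0$. Adjustment leaves it unchanged, although $A$ vanishes nowhere.

### 4.3. Learning rates in the limiting game

A *ray* to $w$ is a trajectory $\gamma$ on $(-\infty,0]$ with $\gamma(-\infty)=w^*$ and $\gamma(0)=w$. It is *minimal* if its action is $\phi(w)$. The proof of theorem 9 shows that minimal rays exist throughout the cell. It also shows that their final velocity is $\nabla\phi(w)$ wherever $\phi$ is differentiable. Elsewhere, let $\nabla\phi(w)$ denote the final velocity of any minimal ray.

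**Theorem 10.** *Suppose the singular values of $H(w)$ lie in $[\sigma,L]$ for all $w$, with $\sigma>0$. Then there is a unique fixed point, and*
$$\mathcal H/L\le\phi\le\mathcal H/\sigma.\tag{5}$$
*If the fixed point is adjustable, then for every $w$,*
$$\phi\Big(w-\frac1{4L}\nabla\phi(w)\Big)\le\Big(1-\frac\sigma{4L}\Big)\phi(w).$$

Compare a single adjustment of a quadratic Hamiltonian game with extreme singular values $\sigma$ and $L$. The adjusted eigenvalues are $\lambda\omega^2\pm i\omega$, where $\omega$ runs over the singular values. Convergence with learning rate $\eta$ requires $\eta\lambda L^2<2$. The contraction factor is then at least $1-2\sigma^2/L^2$, for any choice of $\lambda$ and $\eta$.

### 4.4. Strongly monotone games

In strongly monotone games, no selection rule is needed. Let $\Gamma_t$ be the set of pairs $(w,p)$ such that $p$ is a branch at $w$ at time $t$. Let $\Lambda$ be the set of final states $(\gamma(0),\dot\gamma(0))$ of rays.

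**Theorem 11.** *Suppose $S\succeq\mu I$ and $\|H\|\le L$ everywhere, with $\mu>0$.*

*(i) Every $(w,p)\in\Gamma_t\cup\Lambda$ satisfies $\langle p,\xi(w)\rangle\ge2\mu\,\phi(w)\ge\frac\mu L\|\xi(w)\|^2$.*

*(ii) The set $\Lambda$ is an immersed $d$-manifold on which $\sum_i dp_i\wedge dw_i$ vanishes. Thus each sheet that is a smooth graph is locally the graph of a gradient.*

*(iii) For each compact $K\subset\mathbb R^d$ there are $C,c>0$ such that, for large $t$, every point of $\Gamma_t$ over $K$ is within $Ce^{-ct}$ of $\Lambda$, and every point of $\Lambda$ over $K$ is within $Ce^{-ct}$ of $\Gamma_t$.*

Part (i) is an inequality form of desideratum D1 of Balduzzi et al. (2018). Compatibility with the original dynamics survives any amount of adjustment, on every branch.

## 5. Discussion

The Hamiltonian was introduced as the conserved quantity of a special class of games. Under the adjustment flow it is conserved in all games, and it determines the limit. Near an adjustable fixed point, the players forget the direction of $\xi$ and retain its length. They end up sharing a loss that solves $\|\nabla\phi\|=\|\xi\|$. For quadratic games, this amounts to the polar decomposition of the Hessian, so the flow gives a nonlinear version of that decomposition.

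Three questions remain. We have not described the limit in the cell of a fixed point with $\det H<0$. We do not know whether vanishing viscosity selects the same limit as least action. Finally, theorem 10 gives a reason to look for cheap approximations to $\nabla\phi$.

## References

- Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.
- Balduzzi, D., Racanière, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T. The mechanics of $n$-player differentiable games. *ICML*, 2018.
- Boulmezaoud, T. Z., Cieutat, P., and Daniilidis, A. Gradient flows, second order gradient systems and convexity. *SIAM J. Optim.*, 2018.
- Candogan, O., Menache, I., Ozdaglar, A., and Parrilo, P. Flows and decompositions of games: harmonic and potential games. *Math. Oper. Res.*, 2011.
- Fathi, A. Sur la convergence du semi-groupe de Lax–Oleinik. *C. R. Acad. Sci. Paris*, 1998.
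- Helffer, B. and Sjöstrand, J. Multiple wells in the semi-classical limit I. *Comm. PDE*, 1984.
- Helmke, U. and Moore, J. B. *Optimization and Dynamical Systems.* Springer, 1994.
- Larios, A. Burgers equation with a twist: a study on rotational-form equations. arXiv:2510.02761, 2025.
- Letcher, A., Balduzzi, D., Racanière, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T. Differentiable game mechanics. *JMLR*, 2019.
- Mescheder, L., Nowozin, S., and Geiger, A. The numerics of GANs. *NIPS*, 2017.
- Palis, J. On Morse–Smale dynamical systems. *Topology*, 1969.
- Schmidt, G. S., Ebenbauer, C., and Allgöwer, F. On the differential equation $\dot\Theta=(\Theta^\top-\Theta)\Theta$ with $\Theta\in SO(n)$. arXiv:1308.6669, 2013.
- Willi, T., Letcher, A., Treutlein, J., and Foerster, J. COLA: consistent learning with opponent-learning awareness. *ICML*, 2022.
- Zhang, Z., Tang, S., Imani, M., and Lan, T. Metric-gradient projection for stable multi-agent policy learning. arXiv:2605.18809, 2026.

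# APPENDIX

## A. Classical tools

Besides the theorems of Sard and Rademacher, we use the following.

**Unstable manifold theorem.** Near a hyperbolic equilibrium of a smooth flow, the points whose backward orbits stay in a sufficiently small neighborhood form a smooth manifold tangent to the unstable subspace.

**Jacobi–Maupertuis principle.** Away from the fixed points, the geodesics of the metric $\|\xi\|^2\|dw\|^2$, traversed at Euclidean speed $\|\xi\|$, are the zero-energy solutions of (2).

**Hadamard's theorem.** A smooth map $\mathbb R^d\to\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism.

**Stability of regular solutions** (Brouwer degree). Suppose $F$ is smooth, $F(y)=w$ and $DF(y)$ is invertible. If continuous maps $F_t$ converge to $F$ uniformly near $y$, then for large $t$ there are points $y_t\to y$ with $F_t(y_t)=w$.

## B. Proofs

Throughout, $w^*=0$ and $\pi(w,p)=w$.

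### Proof of lemma 2

We have $H^\top H-HH^\top=2(SA-AS)$ and $H^\top H=S^2+A^\top A+SA-AS$. Expanding $H^+=(I+\lambda A^\top)H$ therefore gives
$$(H^+)^\top H^+=H^\top H+\lambda^2(AH)^\top(AH),\tag{6}$$
$$S^+-S=\lambda A^\top A+\tfrac\lambda4(H^\top H-HH^\top)=\tfrac\lambda2(H^\top H-S^2+A^\top A),\tag{7}$$
$$A^+=\tfrac12\big(A(I-\lambda S)+(I-\lambda S)A\big).\tag{8}$$

Put $Y=H-aI$, $E=r^2I-Y^\top Y$ and $F=r^2I-YY^\top$. Then $0\preceq E,F\preceq r^2I$ and
$$F-E=H^\top H-HH^\top=2(HA-AH).$$
Let $\beta=a\lambda/2$. The hypothesis gives $\beta\le\frac13$. By (6) and (7), the matrix $E^+$ formed from $H^+$ is
$$E^+=(1-\beta)E+\beta F+4\beta A^\top A-\lambda^2(AH)^\top(AH).$$

For any vector $v$, we have $AHv=HAv+\frac12Ev-\frac12Fv$. Also $\|H\|\le a+r$ and $\|Ev\|^2\le r^2v^\top Ev$, and likewise for $F$. Hence
$$\lambda^2\|AHv\|^2\le\tfrac34\lambda^2(a+r)^2\big(4\|Av\|^2+v^\top Ev+v^\top Fv\big).$$
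The prefactor is at most $\beta$, and $\beta\le1-\beta$. So $E^+\succeq0$. □

### Proof of theorem 3

(i) Apply lemma 2 with $a=6\lambda L^2\le L/2$ and $r=L+a$. Its hypothesis holds because $a+r\le2L$, and it yields $\|H_k\|\le2L$. By (7),
$$\operatorname{tr}H_{k+1}-\operatorname{tr}H_k=\lambda\|A_k\|_F^2 .$$
The trace starts at or above $-dL$ and never exceeds $2dL$.

(ii) By (6), $H_k^\top H_k\succeq\sigma^2I$. So (7) gives
$$S_{k+1}\succeq S_k-\tfrac\lambda2S_k^2+\tfrac\lambda2\sigma^2I .$$
The map $x\mapsto x-\lambda x^2/2$ increases for $x\le1/\lambda$. By induction, $S_k\succeq u_kI$, where $u_0=0$ and
$$\sigma-u_{k+1}=(\sigma-u_k)\big(1-\tfrac\lambda2(\sigma+u_k)\big).$$
It follows that $0\le\sigma-u_k\le\sigma(1-\lambda\sigma/2)^k$, and so $\lambda\sum_k(\sigma-u_k)\le2$.

By (8), $\|A_{k+1}\|\le(1-\lambda u_k)\|A_k\|$, which gives the stated rate. Since $\|H_{k+1}-H_k\|\le2\lambda L\|A_k\|$, the Hessians converge geometrically. The limit is symmetric, and $H_\infty\succeq\sigma I$ because $u_k\to\sigma$. Summing (6) gives $H_\infty^2-H^\top H=O(\lambda)$. □

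### Proof of theorem 4

Let $x_k^{(j)}$ be the homogeneous Taylor term of $\xi_k$ of degree $j$, and let $a_k^{(j)}$ be the antisymmetric part of its Jacobian. We show by induction on $j\le m$ that $x_k^{(j)}$ converges and $a_k^{(j)}\to0$, both geometrically. The case $j=1$ is lemma 1 together with theorem 3.

Let $j\ge2$, and drop the superscript $j$. The updates of $x_k$ and $a_k$, given by definition 1 and (1), are sums of terms bilinear in $a_k^{(i)}$ and $x_k^{(l)}$ with $i+l=j+1$. By induction, there is $\theta<1$ such that every term with $i<j$ is $O(\theta^k(1+\|x_k\|))$. In the term with $i=j$, replacing $H_k(0)$ by $H_\infty$ costs the same amount, because $\|a_k\|=O(\|x_k\|)$.

Up to these errors, $a_{k+1}=(I-\frac\lambda2\mathcal L)a_k$, where
$$\mathcal La=(H_\infty w\cdot\nabla)a+H_\infty a+aH_\infty .$$
In an orthonormal eigenbasis of $H_\infty$, the operator $\mathcal L$ multiplies each coefficient of $a$ by a sum of $j+1$ eigenvalues of $H_\infty$. These sums lie in $(0,2(j+1)L]$. So $I-\frac\lambda2\mathcal L$ contracts the largest-coefficient norm by a factor $q<1$. For some $C$, we obtain
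$$\|a_{k+1}\|\le q\|a_k\|+C\theta^k(1+\|x_k\|),$$
$$\|x_{k+1}-x_k\|\le C\|a_k\|+C\theta^k(1+\|x_k\|).$$

The quantity $N_k=1+\|x_k\|+\frac C{1-q}\|a_k\|$ then satisfies $N_{k+1}\le(1+O(\theta^k))N_k$, so it is bounded. The two inequalities now give geometric convergence, completing the induction.

The limiting polynomial field has a symmetric Jacobian, equal to $H_\infty\succ0$ at the origin. □

### Proof of lemma 6

The equation $\dot H_t=(H_t^\top-H_t)H_t$ with $H_0=H$ conserves $H_t^\top H_t=R^2$. Its solution therefore exists for all time and satisfies $\dot H_t=R^2-H_t^2$.

The solution of $\dot U=H_tU$ with $U_0=I$ is invertible and satisfies $\ddot U=R^2U$. Since $\nabla^2\mathcal H(0)=R^2$, we have $U_t=DX_t(0)$, and $H_t$ is the Hessian at $0$ of the local solution. Integrating gives
$$(R\pm H_t)U_t=RU_t\pm\dot U_t=e^{\pm tR}(R\pm H).$$
If $R+H$ is invertible, then
$$R-H_t=e^{-tR}(R-H)(R+H)^{-1}e^{-tR}(R+H_t)\longrightarrow0 .$$
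Otherwise $R+H_t$ is singular for all $t$. In that case $H_t$ cannot tend to $R$, which is the only symmetric positive definite candidate.

If $S\succeq0$, then $v^\top(R+H)v>0$ for $v\ne0$. In general, write $H=QR$ with $Q$ orthogonal, so that $R+H=(I+Q)R$. If $\det H<0$, then $Q$ has eigenvalue $-1$. On the connected set $\{\det H>0\}$, the function $\det(R+H)$ is real analytic and nonzero at $I$, so its zero set is null. □

### Proof of theorem 7

*Characteristics separate.* Let $\Omega_t$ be the open set of $z$ with $X_s(z)\in B$ for all $s\in[0,t]$. For distinct $z,z'\in\Omega_t$, let $\Delta$ denote differences between their characteristics, and put $r=\|\Delta w\|$. Since $S\succeq0$, we have $\dot r(0)\ge0$. While $r>0$,
$$r\ddot r=\|\Delta p\|^2-\dot r^2+\langle\Delta w,\Delta\nabla\mathcal H\rangle\ge\sigma^2r^2 .$$
So $r$ is nondecreasing, and $q=\dot r/r$ satisfies $\dot q\ge\sigma^2-q^2$. By comparison,
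$$\frac{\langle\Delta w,\Delta p\rangle}{\|\Delta w\|^2}=q(s)\ge\sigma\tanh(\sigma s),\quad\text{so}\quad\frac{r(s)}{\cosh(\sigma s)}\text{ is nondecreasing}.\tag{9}$$

*Existence.* By (9), $X_t$ is injective on $\Omega_t$, and $\|DX_t\,v\|\ge\cosh(\sigma t)\|v\|$ there. Its image is thus open and contains $0$. Taking $z'=0$ gives
$$\|X_{t-s}(z)\|\le\min(1,2e^{-\sigma s})\,\|X_t(z)\|,\qquad0\le s\le t.\tag{10}$$
If $X_t(z_i)\to w\in B$ with $z_i\in\Omega_t$, then by (10) these characteristics stay in a compact subset of $B$. A subsequence of the $z_i$ therefore converges in $\Omega_t$. So the image is also closed in $B$, and equals $B$. Theorem 5 now gives the solution, and (3) gives the bound on $A_t$.

*Convergence.* We have $\|\partial_t\xi_t\|\le2\alpha\|\xi\|/\cosh^2(\sigma t)$. Integrating over $[t,\infty)$ gives a continuous limit and the stated rate. By Stokes' theorem and $A_t\to0$, the limit has zero circulation around every triangle. It therefore equals $\nabla\psi$ for some $C^1$ function with $\psi(0)=0$. By (9), $\psi$ is $\sigma$-strongly convex.

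*The limit is the distance.* Since $\|\nabla\psi\|=\|\xi\|$, every path in $B$ from $0$ to $w$ has length at least $\psi(w)$. For $s\le t$, the point $\Phi_{-s}(w,\xi_t(w))$ lies on the graph of $\xi_{t-s}$. Let $t\to\infty$ and use (10). The trajectory with final state $(w,\nabla\psi(w))$ then satisfies
$$\dot\gamma=\nabla\psi(\gamma),\qquad\|\gamma(-s)\|\le\min(1,2e^{-\sigma s})\|w\|.\tag{11}$$
Its length is $\int\|\nabla\psi\|^2=\psi(w)$.

*Smoothness.* The origin is a hyperbolic equilibrium of (2), with unstable subspace $\{(v,Rv)\}$. Its local unstable manifold is therefore a smooth graph over $w$. By (11), it coincides near $0$ with the graph of $\nabla\psi$. So $\psi$ is smooth near $0$.

For general $w$, choose $s$ so that $G(w)=\pi\Phi_{-s}(w,\nabla\psi(w))$ lies in that neighborhood. The map $G$ is $1$-Lipschitz, because it is the time-$s$ map of gradient descent on a convex function. The map $F(y)=\pi\Phi_s(y,\nabla\psi(y))$ is smooth near $G(w)$, and $F\circ G$ is the identity.

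Since the difference quotients of $G$ are bounded, $DF(G(w))$ is surjective. By the inverse function theorem, $G$ is smooth near $w$. Hence so is $(w,\nabla\psi(w))=\Phi_s\big(G(w),\nabla\psi(G(w))\big)$. □

### Proof of corollary 8

By lemma 6, choose $t_0$ with $S_{t_0}(0)\succ0$. Since $DX_t(0)$ is invertible on $[0,t_0]$, the inverse function theorem gives a solution on $[0,t_0]\times B$ for a small ball $B$ of radius $b$.

Because $\nabla^2\mathcal H(0)=R^2\succ0$, we may shrink $B$ until $\xi_{t_0}$ satisfies the hypotheses of theorem 7. Its Hamiltonian is still $\mathcal H$, and that proof uses the initial field only on $B$. The solution therefore continues for all time and converges to $\nabla\psi$. Any path from $0$ that leaves $B$ has length at least $\sigma b^2/2$, so $\psi=\phi$ on a smaller ball $B_0$.

For later use, we record a consequence of (10) and the bound $\|X_s(z)\|=O(\|X_{t_0}(z)\|)$, valid for $s\le t_0$ and small $z$. For $y\in B_0$ and $t\ge t_0$, the pair $(y,\xi_t(y))$ is the state at time $t$ of a characteristic $\gamma$ with
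$$\|\gamma(t-s)\|\le Ce^{-\sigma s},\qquad0\le s\le t,\tag{12}$$
where $C$ does not depend on $y$ or $t$.

Finally, $H_k(0)$ is Euler's method for the matrix equation in the proof of lemma 6. For small $\lambda$, it has positive definite symmetric part at $k=\lceil2t_0/\lambda\rceil$, and norm at most $2\|H(0)\|$. Apply theorem 4 from that iterate. □

### Proof of theorem 9

Let $B_0$ and the local solution $\xi_t$ be as in corollary 8. Fix $w\ne0$ in the cell.

*Step 1: a minimal ray to $w$ exists.* Choose $\epsilon\in(0,\phi(w))$ with $\{\phi\le\epsilon\}\subset B_0$. Choose $\delta>0$ with $\phi(w)+\delta<\rho(z,w)$ for every other fixed point $z$. The set
$$\{x:\ \phi(x)\ge\epsilon,\ \rho(x,w)\le\phi(w)+\delta\}$$
contains no fixed point. It is compact, because $\|\xi\|$ is bounded below at infinity.

Take a minimizing sequence of paths from $0$ to $w$. Their portions after the last visit to $\{\phi=\epsilon\}$ eventually lie in this set, so they have bounded Euclidean length. By Arzelà–Ascoli and lower semicontinuity of length, there is a path in the set, of length at most $\phi(w)-\epsilon$, from $\{\phi=\epsilon\}$ to $w$.

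Prepend the gradient line (11). The result is a shortest path, hence a geodesic, hence a minimal ray by the Jacobi–Maupertuis principle. At all sufficiently early times, its state lies on the graph of $\nabla\phi$ over $B_0$.

*Step 2: trajectories of small action arrive along $\nabla\phi$.* Let $\gamma$ be any trajectory on $(-\infty,0]$ with final state $(w,p)$ and action at most $\phi(w)$. Since the action is finite, $\xi(\gamma(s_i))\to0$ for some sequence $s_i\to-\infty$. A subsequence of $\gamma(s_i)$ converges to a fixed point $z$ with $\rho(z,w)\le\phi(w)$. As $w$ is in the cell, $z=0$. Consequently
$$\phi(\gamma(-s))\le\int_{-\infty}^{-s}\|\xi(\gamma)\|^2\le\phi(w)-\int_{-s}^0\|\xi(\gamma)\|^2.\tag{13}$$
If $\phi$ is differentiable at $w$, then (13) gives $\langle\nabla\phi(w),p\rangle\ge\|\xi(w)\|^2$. Since $\|\nabla\phi(w)\|\le\|\xi(w)\|=\|p\|$, we conclude that $p=\nabla\phi(w)$.

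*Step 3: some characteristic has nearly minimal action.* For integers $j\ge1$, define smooth maps on $B_0$ by
$$F_j(y)=\pi\Phi_j(y,\nabla\phi(y)).$$
The function $\phi$ is locally Lipschitz. By Rademacher and Sard, almost every $w$ is a point of differentiability of $\phi$ and a regular value of every $F_j$. Assume that $w$ is such a point.

Step 1 gives $j$ and $y$ with $F_j(y)=w$, where $(y,\nabla\phi(y))$ lies on a minimal ray to $w$. The maps $y'\mapsto\pi\Phi_j(y',\xi_t(y'))$ converge to $F_j$ uniformly near $y$. By stability of regular solutions, they take the value $w$ at points $y_t\to y$.

The characteristic through $(y_t,\xi_t(y_t))$ thus reaches $w$ at time $t+j$. Run backwards from $w$, these characteristics converge pointwise to the minimal ray. By (12) and dominated convergence, their actions tend to $\phi(w)$.

*Step 4: conclusion.* The vectors $\hat\xi_t(w)$ all have norm $\|\xi(w)\|$. Let $p$ be any limit point as $t\to\infty$. By step 3 and continuous dependence on initial conditions, the trajectory with final state $(w,p)$ has action at most $\phi(w)$ on every interval $[-s,0]$. By step 2, $p=\nabla\phi(w)$. □

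### Proof of theorem 10

By Hadamard's theorem, $\xi$ is a diffeomorphism. So it has a unique zero, and $\|\xi(w)\|\ge\sigma\|w\|$. The bound $\|\nabla\mathcal H\|\le L\|\xi\|$ gives $\mathcal H\le L\phi$. The path $s\mapsto\xi^{-1}(s\,\xi(w))$, for $s\in[0,1]$, has length at most $\int_0^1s\|\xi(w)\|^2/\sigma\,ds=\mathcal H(w)/\sigma$. This proves (5).

Let $\gamma$ be a minimal ray with final state $(w,p)$. Put $n=\|\xi(w)\|$, $h=\frac14$ and $\eta=h/L$. The speed of $\gamma$ is $\|\xi\|$, so Grönwall's inequality gives
$$ne^{-Ls}\le\|\xi(\gamma(-s))\|\le ne^{Ls}.$$
By (13),
$$\phi(\gamma(-\eta))\le\phi(w)-\frac{n^2}{2L}(1-e^{-2h}).$$
Since $\|\ddot\gamma(-s)\|\le Lne^{Ls}$, Taylor's formula gives
$$\|\gamma(-\eta)-(w-\eta p)\|\le\frac nL(e^h-1-h).$$
Both points lie within $\frac nL(e^h-1)$ of $w$, so $\|\xi\|\le ne^h$ on the segment joining them. Hence
$$\phi(w-\eta p)\le\phi(w)-\frac{n^2}L\Big(\frac{1-e^{-2h}}2-e^h(e^h-1-h)\Big).$$
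The bracket exceeds $0.15>\frac18$, and $n^2\ge2\sigma\phi(w)$ by (5). □

### Proof of theorem 11

The singular values of $H$ lie in $[\mu,L]$, so (5) holds with $\sigma=\mu$.

(i) Along any trajectory, $g=\langle p,\xi(w)\rangle$ satisfies
$$\dot g=\xi^\top S\xi+p^\top Sp\ge2\mu\|\xi\|^2\ge2\mu g.\tag{14}$$
So $g$ grows by at least $2\mu$ times the action, while $\phi$ grows by at most the action. At the start of a characteristic, $g=\|\xi\|^2\ge2\mu\phi$ by (5). Along a ray, $g$ and $\phi$ both tend to $0$ at $-\infty$. In either case $g\ge2\mu\phi$ throughout. The second inequality is (5).

(ii) Choose a ball $B_0$ around $0$ so small that theorem 7 applies with $\psi=\phi$, and the unstable manifold theorem applies too. Rays contained in $B_0$ then lie on the graph of $\nabla\phi$. Hence $\Lambda$ is the increasing union of the images of this graph under $\Phi_j$, for $j\ge1$. The form $\sum_idp_i\wedge dw_i$ vanishes on the graph of a gradient and is preserved by $\Phi_j$.

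(iii) Consider a characteristic or ray that ends over $K$. By (i) and (14), its position $s$ time units earlier satisfies
$$2\mu\phi\le g\le e^{-2\mu s}\max_K\|\xi\|^2 .$$
Choose $j$ so that, for all $s\ge j$, this places the position in a fixed compact set $K_0\subset B_0$.

For $t\ge j$, every point of $\Gamma_t$ over $K$ then has the form $\Phi_j(y,\xi_{t-j}(y))$ with $y\in K_0$, where $\xi_{t-j}$ is the local solution. Likewise, every point of $\Lambda$ over $K$ has the form $\Phi_j(y,\nabla\phi(y))$ with $y\in K_0$. Conversely, for each $y\in K_0$, these two points belong to $\Gamma_t$ and $\Lambda$ respectively. They are exponentially close by theorem 7, since $\Phi_j$ is Lipschitz on compact sets of zero-energy states. □
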